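# Tuning-Free Weighted Min-Max Algorithm with Optimal Regret for Every Loss Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for online linear regression usually scale with the range of the labels. Moroshko and Crammer [17] gave a bound that scales instead with the worst loss $S$ of the comparator $u$, and is logarithmic in its cumulative loss $L$. We replace their bound by $\Psi=\inf_\lambda\{\lambda\|u\|^2+F_\lambda\}$, where $F_\lambda$ is the Lovász extension of the log-determinant of the inputs, evaluated at the losses of $u$. We give an algorithm that knows nothing in advance about $u$, the labels or the horizon, and has regret at most $(1+\varepsilon)\Psi+(2+\varepsilon)S\ln\ln(e+L/S)+O_\varepsilon(\|u\|^2+S)$. We then show that $\Psi$ is the min-max regret, with leading constant one, as soon as it dominates $\|u\|^2+S$. This holds for every input sequence and every non-increasing sequence of bounds on the losses. Finally, we show that the coefficient $2$ is optimal as well.

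## 1. Introduction

We study online regression with the squared loss. In each round an algorithm sees an input $x_t\in\mathbb R^d$ and predicts a real label. Its regret is its cumulative loss minus that of a linear function $u$. The classical bounds [2, 8, 21] are proportional to the largest squared label, even when $u$ fits the data almost perfectly.

Moroshko and Crammer [17] removed this dependence with their weighted last-step min-max algorithm, WEMM. Their main result (Theorem 6 of the arXiv version) states that for $\|x_t\|\le1$ and a parameter $b>1$,
$$
R_T(u)\le b\|u\|^2+\frac{b}{b-1}\,Sd\left[1+\ln\Big(1+\frac{L}{Sd}\Big)\right],\tag{1}
$$
where $S$ and $L$ are the worst and the cumulative loss of $u$. This bound has three weaknesses. It is never below $Sd$, so it says nothing in a kernel space. It charges a single badly fitted example $d$ times. Finally, $b$ must be chosen before the data are seen.

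We propose a bound $\Psi$ that depends on all the losses of $u$. For every $b$, our analysis of WEMM gives a smaller bound than (1). We then construct an algorithm with no parameters that attains $\Psi$ for all $u$ simultaneously. The part of its overhead that is not negligible next to $\Psi$ is free of the dimension. If a bound $U$ on $\|u\|$ is known, a second algorithm has regret $O(\Psi+U^2)$, which is only linear in the size of an outlier.

We also prove that $\Psi$ cannot be improved, even in its leading constant and even if the inputs are known in advance. The difficulty is that the adversary must end with a single vector that meets a separate hard constraint in every round, for arbitrary inputs and arbitrarily many rounds. We build this vector by a random walk that slows down as it approaches a constraint. In the parameters of (1), with $\|u\|\le U$, the min-max regret turns out to have order
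$$
U^2+Sd\ln\Big(1+\frac{U\sqrt L}{Sd}\Big),
$$
and Corollary 9 gives its exact asymptotics.

## 2. Problem Setting

In round $t$ the algorithm receives $x_t\in\mathbb R^d$, predicts $\hat y_t$, and then receives $y_t\in\mathbb R$. As in [17], we assume $\|x_t\|\le 1$ and assume nothing about the labels. Write
$$
\ell_t(u)=(y_t-x_t^\top u)^2,\qquad L_T(\mathrm{alg})=\sum_{t=1}^T(y_t-\hat y_t)^2,\qquad R_T(u)=L_T(\mathrm{alg})-\sum_{t=1}^T\ell_t(u).
$$
We call $\ell(u)=(\ell_1(u),\dots,\ell_T(u))$ the *loss profile* of $u$. Its largest entry is $S$ and its sum is $L$, with $L/S=0$ if $S=0$. Let $Y_t=\max_{s\le t}|y_s|$, with $Y_0=0$ and $Y=Y_T$.

For $\lambda>0$ and a set of rounds $J$, let $D_\lambda(J)=\ln\det\big(I+\lambda^{-1}\sum_{t\in J}x_tx_t^\top\big)$. For a non-negative vector $\ell$ and $U\ge0$ define
$$
F_\lambda(\ell)=\int_0^\infty D_\lambda(\{t:\ell_t>r\})\,dr,\qquad \Psi(U,\ell)=\inf_{\lambda>0}\big\{\lambda U^2+F_\lambda(\ell)\big\}.\tag{2}
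$$
The function $F_\lambda$ is the Lovász extension [14] of $D_\lambda$. It is non-increasing in $\lambda$, non-decreasing in each $\ell_t$, and unchanged when the examples are reordered.

For a given $\lambda$ we also write
$$
G_t=\sum_{s\le t}x_sx_s^\top,\qquad K_t=\lambda I+G_t,\qquad q_t=x_t^\top K_{t-1}^{-1}x_t,\qquad g_t=\ln(1+q_t).
$$
Then $g_t=\ln\det K_t-\ln\det K_{t-1}$, and $x_t^\top K_t^{-1}x_t=q_t/(1+q_t)\le g_t$.

## 3. A Tuning-Free Algorithm

Our building block is WEMM [17]. It starts from $w_0=0$ and $A_0=bI$ with $b>1$, predicts $\hat y_t=x_t^\top w_{t-1}$, and sets
$$
a_t=\frac1{1-x_t^\top A_{t-1}^{-1}x_t},\qquad A_t=A_{t-1}+a_tx_tx_t^\top,\qquad w_t=w_{t-1}+(y_t-\hat y_t)A_{t-1}^{-1}x_t.\tag{3}
$$
We use one fact about it [17, Theorem 4]:
$$
L_T(\mathrm{WEMM})=\min_u\Big\{b\|u\|^2+\sum_t a_t\ell_t(u)\Big\}.\tag{4}
$$

We run one expert for each pair of integers $k\ge1$ and $j\ge0$. Put $\lambda_{k,j}=2^{j/k}$. Expert $(k,j)$ predicts $0$ in the first $\lfloor\sqrt{\lambda_{k,j}/k}\rfloor$ rounds. It then starts a fresh copy of WEMM with $b=\lambda_{k,j}+3/2$. Its prior weight is
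$$
\pi_{k,j}=\frac{\omega_{\lfloor j/k\rfloor}}{k^2(k+1)},\qquad \omega_m=\frac1{\ln(m+e)}-\frac1{\ln(m+1+e)}\ \ge\ \frac1{(m+4)\ln^2(m+4)}.
$$
These weights sum to one.

The experts are combined by the Aggregating Algorithm [21] with clipping. Let $\bar f_{i,t}$ and $\bar y_t$ be the prediction of expert $i$ and the label, both clipped to $[-Y_{t-1},Y_{t-1}]$. Let $C_{i,t}=\sum_{s\le t}(\bar y_s-\bar f_{i,s})^2$. If $Y_{t-1}=0$ we predict $0$. Otherwise we set $\eta_t=1/(2Y_{t-1}^2)$ and predict
$$
\hat y_t=\frac{m_t(-Y_{t-1})-m_t(Y_{t-1})}{4Y_{t-1}},\qquad
m_t(y)=-\frac1{\eta_t}\ln\frac{\sum_i\pi_ie^{-\eta_t(C_{i,t-1}+(y-\bar f_{i,t})^2)}}{\sum_i\pi_ie^{-\eta_tC_{i,t-1}}}.\tag{5}
$$
We call the algorithm AWEMM, for aggregated WEMM. Clipping of this kind appears in [7, 10, 16], and the next lemma is a variant of the aggregation result of Mayo et al. [16].

**Lemma 1.** *For any countable set of experts with prior $\pi$, and every expert $i$, the predictions (5) satisfy*
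$$
L_T(\mathrm{alg})\le L_T(\text{expert }i)+2Y^2\big(1+\ln(1/\pi_i)\big).
$$

The proof is in Appendix A.

### 3.1. Efficient and kernel forms

AWEMM has infinitely many experts. For an implementation, keep a single value of $k$ and renormalize the prior. By round $t$ at most $1+k\log_2(kt^2)$ experts have started. The others have always predicted $0$, so they act as one expert whose weight is a telescoping sum. A round therefore costs $O(d^2k\log(2kt))$ operations. We show below that $k\ge6/\varepsilon$ suffices for the guarantee stated in the abstract.

WEMM has a kernel form [17, Sec. 3.2], and (5) uses only predictions and labels. Hence AWEMM runs in any reproducing kernel Hilbert space. Our bounds that do not mention $d$ hold there too, as one sees by working in the span of $u$ and the inputs.

### 3.2. A version for a known radius

Suppose a bound $U>0$ on $\|u\|$ is given. We then use the Online Newton Step [11] with a regularizer that grows with the observed errors, in the spirit of [1, 3].

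Start from $w_0=0$ and $b_0=1$. Predict $\hat y_t=x_t^\top w_{t-1}$ and put $e_t=y_t-\hat y_t$. Let $b_t\ge b_{t-1}$ solve
$$
U^2(b_t-b_{t-1})=e_t^2\,x_t^\top B_t^{-1}x_t,\qquad B_t=b_tI+G_t.\tag{6}
$$
There is a unique solution, because the left side increases from $0$ to $\infty$ with $b_t$ and the right side does not increase. Let $w_t$ be the projection of $w_{t-1}+2e_tB_t^{-1}x_t$ onto $\{\|w\|\le U\}$ in the norm $\|w\|_{B_t}=(w^\top B_tw)^{1/2}$. We call this algorithm SNS, for self-tuned Newton step.

## 4. Analysis

We first bound the regret of one copy of WEMM (Theorem 2). We then treat AWEMM (Theorem 4) and SNS (Theorem 5).

**Theorem 2.** *For every $u$, the regret of WEMM satisfies*
$$
R_T(u)\le b\|u\|^2+F_{b-3/2}(\ell(u))\qquad\text{if } b>3/2,\tag{7}
$$
$$
R_T(u)\le b\|u\|^2+F_{b-1}(\ell(u))+\frac{Sd}{b-1}\qquad\text{if } b>1.\tag{8}
$$

The proof uses the following lemma. Moroshko and Crammer observed that deleting examples can only increase the weights of the remaining ones. Part (a) applies this idea to every level set of the profile.

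**Lemma 3.** *Let $\ell\ge0$ have sorted entries $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$, with $\ell_{(1)}\le S$ and $\sum_t\ell_t\le L$. Then*

*(a) $\sum_t\ell_tg_t\le F_\lambda(\ell)$, with equality if $\ell_1\ge\dots\ge\ell_T$;*

*(b) $F_\lambda(\ell)\le\sum_i\dfrac{\ell_{(i)}}{\lambda+(i-1)/d}\le \dfrac L\lambda$;*

*(c) $F_\lambda(\ell)\le Sd\ln\Big(1+\dfrac{L}{\lambda Sd}\Big)$.*

**Proof.** For $t\in J$, removing from $K_{t-1}$ the inputs outside $J$ cannot decrease $g_t$. After the removal the sum over $J$ telescopes to $D_\lambda(J)$. Thus $\sum_{t\in J}g_t\le D_\lambda(J)$, with equality if $J$ is an initial segment. Taking $J=\{t:\ell_t>r\}$ and integrating over $r$ gives (a).

The AM-GM inequality for the eigenvalues gives $D_\lambda(J)\le\phi(|J|)$, where $\phi(n)=d\ln(1+n/(\lambda d))$. Let $n(r)=|\{t:\ell_t>r\}|$. By concavity $\phi(n)\le\sum_{i=1}^n\phi'(i-1)$, and $n(r)\ge i$ exactly when $r<\ell_{(i)}$. This gives (b). Jensen's inequality gives $\int_0^S\phi(n(r))\,dr\le S\phi(L/S)$, which is (c). ∎

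**Proof of Theorem 2.** By (4), $R_T(u)\le b\|u\|^2+\sum_t(a_t-1)\ell_t(u)$. Write $b=\lambda+c$ with $c\in\{1,3/2\}$. Since $a_s\ge1$ and $I\succeq x_tx_t^\top$, we have $A_{t-1}\succeq K_{t-1}+c\,x_tx_t^\top$. Hence $x_t^\top A_{t-1}^{-1}x_t\le q_t/(1+cq_t)$, and
$$
a_t-1\le\frac{q_t}{1+(c-1)q_t}.
$$
For $c=3/2$ the right side is $2q_t/(2+q_t)\le g_t$, and Lemma 3(a) gives (7). For $c=1$ it equals
$$
\frac{q_t}{1+q_t}+\frac{q_t^2}{1+q_t}\le g_t+\frac{\|K_{t-1}^{-1}x_t\|^2}{1+q_t}=g_t+\operatorname{tr}\big(K_{t-1}^{-1}-K_t^{-1}\big).
$$
The traces sum to at most $d/\lambda$, which gives (8). ∎

We now state our main upper bound. Let
$$
\Lambda(\lambda)=\ln\nu+2\ln\ln\nu,\qquad \nu=5+\log_2(1+\lambda),
$$
so that $\Lambda(\lambda)\sim\ln\ln\lambda$ as $\lambda\to\infty$.

**Theorem 4.** *Fix any $T$ and $u$, and put $U=\|u\|$ and $W=(U+\sqrt S)^2$. For every $\lambda>0$, the regret of AWEMM satisfies*
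$$
R_T(u)\le\lambda U^2+F_\lambda(\ell(u))+W\Big[11+6\ln\Big(1+\frac{\lambda U^2}{W}\Big)+2\Lambda(\lambda)\Big],\tag{9}
$$
*where the last term is $0$ if $W=0$. Consequently, for every $\varepsilon\in(0,1]$,*
$$
R_T(u)\le(1+\varepsilon)\,\Psi(U,\ell(u))+(2+\varepsilon)\,S\ln\ln\Big(e+\frac LS\Big)+C_\varepsilon(U^2+S),\tag{10}
$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

**Proof.** Since $|y_t|\le U+\sqrt S$, we have $Y^2\le W$. If $W=0$, all labels and predictions vanish, so assume $W>0$.

Fix $k$, and let $j$ be the least index with $\lambda':=\lambda_{k,j}\ge\lambda$. Then $\lambda'\le\max\{1,(1+1/k)\lambda\}$ and $j/k\le1+\log_2(1+\lambda)$. Hence $\ln(1/\pi_{k,j})\le\ln(2k^3)+\Lambda(\lambda)$.

While it predicts $0$, expert $(k,j)$ has regret at most $2YU$ per round. This totals at most $2YU\sqrt{\lambda'/k}\le Y^2+\lambda'U^2/k$. By (7) and the monotonicity of $F$, its regret in the remaining rounds is at most $(\lambda'+3/2)U^2+F_\lambda(\ell(u))$. Also $(1+1/k)\lambda'\le2+(1+3/k)\lambda$. Lemma 1 now gives
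$$
R_T(u)\le\Big(1+\frac3k\Big)\lambda U^2+F_\lambda(\ell(u))+W\big[8+6\ln k+2\Lambda(\lambda)\big].\tag{11}
$$
The choice $k=1+\lfloor\lambda U^2/W\rfloor$ proves (9).

For (10), take any $\lambda>0$ and apply (9) at $\mu=\min\{\lambda,1+L/S\}$. Lemma 3(b) gives $F_\mu\le F_\lambda+S$. We use $W\le(1+\varepsilon/4)S+(1+4/\varepsilon)U^2$ together with the following bounds, valid for a suitable $C'_\varepsilon$:
$$
\begin{aligned}
6W\ln(1+\mu U^2/W)&\le\tfrac\varepsilon2\lambda U^2+C'_\varepsilon W,\\
2(1+4/\varepsilon)\Lambda(\mu)&\le\tfrac\varepsilon2\lambda+C'_\varepsilon,\\
2(1+\varepsilon/4)\Lambda(\mu)&\le(2+\varepsilon)\ln\ln(e+L/S)+C'_\varepsilon .
\end{aligned}
$$
Taking the infimum over $\lambda$ completes the proof. ∎

The efficient form of Section 3.1 satisfies (11) for its own $k$. With $k=\lceil6/\varepsilon\rceil$, the same argument shows that it satisfies (10).

When the radius is known, the additive terms in $S$ can be removed at the cost of a constant factor.

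**Theorem 5.** *For every $T$ and every $u$ with $\|u\|\le U$, the regret of SNS satisfies*
$$
R_T(u)\le8\,\Psi(U,\ell(u))+64U^2 .
$$

The proof is in Appendix B.

Table 1 places these results next to earlier ones. There $U$ is $\|u\|$, or the given bound on it.

| Algorithm | Given in advance | Bound on $R_T(u)$ |
|---|---|---|
| Cesa-Bianchi et al. [5] | $U,L$ | $U^2+2U\sqrt L$ |
| Vovk [21], Forster [8] | $b$ | $bU^2+dY^2\ln\big(1+\frac T{db}\big)$ |
| Orabona et al. [18] | $U,Y$ | $2U^2+d(U+Y)^2\ln\big(1+\frac{2U^2+L}{d(U+Y)^2}\big)$ |
| Moroshko and Crammer [17] | $b$ | $bU^2+\frac b{b-1}Sd\big[1+\ln\big(1+\frac L{Sd}\big)\big]$ |
| Mayo et al. [16] | no tuning | order $dY^2\ln\frac{UT}{dY}$ for large $T$ |
| Theorem 4 | no tuning | $(1+\varepsilon)\Psi+(2+\varepsilon)S\ln\ln(e+\frac LS)+C_\varepsilon(U^2+S)$ |
| Theorem 5 | $U$ | $8\Psi+64U^2$ |

*Table 1: Regret bounds for online linear regression.*

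First, by Lemma 3(c) and Bernoulli's inequality, $F_{b-1}\le\frac b{b-1}Sd\ln(1+\frac L{Sd})$. So (8) is smaller than (1) by at least $Sd$, for every $b>1$ and every sequence. Lemma 3(b) gives $\Psi\le2U\sqrt L$, so (7) with the best $b$ also contains the bound of [5].

Second, no fixed $b$ achieves Theorem 4. Let the inputs cycle through the standard basis, and let the labels be independent random signs. After $m$ visits to a coordinate, WEMM predicts $\sum a_sy_s/(b+\sum a_s)$, with sums over those visits. This prediction has second moment at least $m/(b+m)^2$. The expected regret of WEMM against $u=0$ is therefore at least $(1-o(1))\,d\ln T$ as $T\to\infty$. That of AWEMM is $O(\ln\ln T)$, uniformly in $d$.

Third, the gain can be polynomial. Let $U=1$ and $T=d^6$, and suppose $u$ has loss $d^2$ in one round and loss $1$ in all others. Every earlier bound in the table is $\Omega(d^3)$, for any $b$. Theorem 5, with $\lambda=d$ in Lemma 3(b), gives $O(d\ln d)$.

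On the other hand, bounds in terms of $Y$ can be better than both (1) and ours when $\|u\|$ is much larger than all the labels.

## 5. Lower Bounds

Fix inputs $x_1,\dots,x_T$, a radius $U>0$, and numbers $\sigma_1\ge\dots\ge\sigma_T\ge0$, all known to the algorithm. Define the min-max regret
$$
V=\inf_{\mathrm{alg}}\ \sup\big\{R_T(u):\ y\in\mathbb R^T,\ \|u\|\le U,\ \ell_t(u)\le\sigma_t^2\text{ for all }t\big\}.
$$

**Theorem 6.** *Let $\Psi=\Psi(U,(\sigma_t^2)_t)$. There is an absolute constant $C$ such that*

*(a) $\ \Psi/20-CU^2\le V\le\Psi+\frac32U^2$;*

*(b) $\ V\ge\Psi-C\,\Psi^{3/4}(U^2+\sigma_1^2)^{1/4}$.*

*If $\|x_1\|=1$, then also $V\ge U^2$, so $V$ is within an absolute constant factor of $U^2+\Psi$.*

Thus $V/\Psi\to1$ whenever $\Psi/(U^2+\sigma_1^2)\to\infty$, uniformly in the dimension, the horizon, the inputs and the profile. Any collection of pairs $(x_t,\sigma_t)$ can be presented in sorted order. The theorem therefore limits every regret bound that is monotone in $\|u\|$ and $\ell(u)$ and, like (1), ignores the order of the examples.

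The comparator will be the endpoint of a random walk. Fix $\delta\in(0,1/2]$ and $\lambda$ with $\lambda\delta^2\ge96$, and put $\theta=1-\delta$. Let $\zeta_1,\dots,\zeta_T$ be independent uniform signs.

Each round $s$ has a counter $j_{s,t}$ for $t\ge s$, starting from $j_{s,s}=0$. The counter gives $x_s$ an extra weight $\kappa_{s,t}=(4^{j_{s,t}}-1)\lambda$. With $z_0=0$ and $H_0=\lambda I$, define
$$
P_t=\lambda I+\sum_{s<t}(1+\kappa_{s,t})x_sx_s^\top,\quad H_t=P_t+x_tx_t^\top,\quad v_t=H_t^{-1}x_t,\quad z_t=z_{t-1}+\zeta_t\theta\sigma_tv_t.\tag{12}
$$
The counters are updated as follows. Suppose $j_{s,t}=j$, and let $m$ be the first round in which this counter had the value $j$. Set $j_{s,t+1}=j+1$ if
$$
|x_s^\top(z_t-z_{m-1})|>2^{-j}\delta\sigma_s/4,
$$
and $j_{s,t+1}=j$ otherwise.

The quantities $P_t$, $H_t$ and $v_t$ depend only on $\zeta_1,\dots,\zeta_{t-1}$. They satisfy $H_{t-1}\preceq P_t\preceq H_t$ and $K_t\preceq H_t$. With $p_t=x_t^\top P_t^{-1}x_t\le1/\lambda$, the Sherman-Morrison formula gives
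$$
v_tv_t^\top\preceq(1+p_t)v_tv_t^\top=P_t^{-1}-H_t^{-1}\preceq H_{t-1}^{-1}-H_t^{-1}.\tag{13}
$$

We prove the theorem with two lemmas. The first shows that the walk always respects the constraints, and that the extra weights are small on average. The second bounds what these weights cost the adversary.

**Lemma 7.** *For all $s\le t$ and all values of the signs, $|x_s^\top(z_t-z_{s-1})|\le\delta\sigma_s$. Moreover,*
$$
\mathbb E\,\kappa_{s,T}\le\xi:=16\lambda e^{-\lambda\delta^2/32}.
$$

**Proof.** If $\sigma_s=0$, the walk does not move from round $s$ on, and both claims hold. Assume $\sigma_s>0$.

When $j_{s,t}=j$ we have $P_t\succeq4^j\lambda x_sx_s^\top$, so $x_s^\top P_t^{-1}x_s\le4^{-j}/\lambda$. By Cauchy-Schwarz and $\sigma_t\le\sigma_s$,
$$
|x_s^\top(z_t-z_{t-1})|\le\sigma_s\sqrt{x_s^\top H_t^{-1}x_s}\sqrt{x_t^\top H_t^{-1}x_t}\le2^{-j}\sigma_s/\lambda\le2^{-j}\delta\sigma_s/4 .
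$$
During the rounds in which the counter equals $j$, the displacement of $x_s^\top z_t$ is at most the threshold plus one step, that is, $2^{-j}\delta\sigma_s/2$. Summing over $j\ge0$ proves the first claim.

Suppose the counter first equals $j$ in round $m$, and condition on $\zeta_1,\dots,\zeta_{m-1}$. The subsequent increments of $x_s^\top z_t$ are random signs times predictable coefficients. By (13), the squares of these coefficients always sum to at most
$$
\sigma_s^2\sum_{t\ge m}(x_s^\top v_t)^2\le\sigma_s^2\,x_s^\top P_m^{-1}x_s\le4^{-j}\sigma_s^2/\lambda .
$$
For such a martingale with sum of squares at most $v$, the usual exponential supermartingale bounds the probability of ever leaving $[-a,a]$ by $2e^{-a^2/(2v)}$. So the counter advances again with conditional probability at most $p=2e^{-\lambda\delta^2/32}\le1/8$. Therefore $\mathbb E\kappa_{s,T}\le\lambda\sum_{j\ge1}(4p)^j\le8p\lambda=\xi$. ∎

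Write $F=F_\lambda((\sigma_t^2)_t)$ and $N=-\lambda\,\partial F/\partial\lambda$, and let
$$
Z=\sum_s\sigma_s^2g_s\kappa_{s,T},\qquad Q=\sum_t\sigma_t^2\|v_t\|^2,\qquad\gamma_t=x_t^\top v_t+\lambda\|v_t\|^2\ge0 .
$$
Lemmas 3(a) and 7 give $\mathbb EZ\le\xi F$.

**Lemma 8.** *For all values of the signs,*
$$
\lambda Q\le N+Z,\qquad \Big(1+\frac1\lambda\Big)\sum_t\sigma_t^2\gamma_t\ge F+N-2Z.\tag{14}
$$

The proof is in Appendix C.

**Proof of Theorem 6.** The upper bound follows from (7). Always $V\ge0$. If $\|x_1\|=1$, noise-free labels from $u=\pm Ux_1$ give $V\ge U^2$. From now on assume $\Psi>0$.

*Choice of $\lambda$.* Let $\lambda$ minimize $\lambda U^2+F_\lambda$ over $\lambda\ge\lambda_0:=\delta\Psi/U^2$. We choose $\delta$ below, and check there that $\lambda\delta^2\ge96$. We claim
$$
\lambda U^2\ge\delta\Psi,\qquad N\le\lambda U^2,\qquad F+N\ge(1-\delta)\Psi,\qquad F\le\Psi.\tag{15}
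$$
The first inequality holds by definition. The second is the first-order condition, and it is an equality if $\lambda>\lambda_0$. In that case $F+N\ge\Psi$, while for $\lambda=\lambda_0$ we have $F\ge\Psi-\lambda_0U^2$. This proves the third. Comparing $\lambda$ with $\lambda_0+\lambda'$ for arbitrary $\lambda'>0$ gives $\lambda U^2+F\le\lambda_0U^2+\Psi$, which proves the fourth.

By (14) and (15), $\mathbb EQ\le(1+\xi/\delta)U^2$.

*The adversary.* Let $\tau$ be the first round $t$ with $\max_\pm\|z_{t-1}\pm\theta\sigma_tv_t\|>U$, or $T+1$ if there is none. The amplitudes $c_t=\theta\sigma_t\mathbf 1\{t<\tau\}$ are predictable. Set
$$
u_t=\sum_{m\le t}\zeta_mc_mv_m,\qquad y_t=x_t^\top u_{t-1}+\zeta_tc_t,\qquad u=u_T=z_{\tau-1}.
$$
Then $\|u\|\le U$. For $t<\tau$, Lemma 7 gives $|y_t-x_t^\top u|\le\theta\sigma_t+\delta\sigma_t=\sigma_t$. For $t\ge\tau$ the residual is zero. So every outcome is admissible.

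*The expected regret.* Any algorithm, even a randomized one, has expected loss at least $\mathbb E\sum_tc_t^2$. The residual of $u$ is $\zeta_tc_t-\sum_{m\ge t}\zeta_mc_mx_t^\top v_m$. By the orthogonality of martingale differences,
$$
\mathbb E\sum_t\ell_t(u)=\mathbb E\sum_tc_t^2\big(1-2x_t^\top v_t+v_t^\top G_tv_t\big).
$$
Since $G_t\preceq H_t-\lambda I$, we have $v_t^\top G_tv_t\le x_t^\top v_t-\lambda\|v_t\|^2$. Hence $V\ge\mathbb E\sum_tc_t^2\gamma_t$.

Let $\varrho=\Pr[\max_t\|z_t\|>U]$. Given $\tau=t\le T$, the next step of the walk leaves the ball with probability at least $1/2$. So $\Pr[\tau\le T]\le2\varrho$. Keeping only the event $\tau>T$ and using (14) and (15), we get
$$
V\ge\frac{(1-\delta)^2}{1+1/\lambda}\Big[(1-\delta)(1-2\varrho)-2\xi\Big]\Psi.\tag{16}
$$

*Part (a).* Take $\delta=1/2$. Doob's inequality gives $\varrho\le\theta^2\,\mathbb EQ/U^2\le(1+2\xi)/4$. As $\lambda\to\infty$ we have $\xi\to0$, and the resulting lower bound on the factor in (16) tends to $1/16$. Recall that $\lambda\ge\Psi/(2U^2)$. So once $\Psi/U^2$ exceeds an absolute constant, $\lambda\delta^2\ge96$ and $V\ge\Psi/20$. Otherwise (a) follows from $V\ge0$.

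*Part (b).* Take $\delta=((U^2+\sigma_1^2)/\Psi)^{1/4}$. By enlarging $C$, we may assume that $\delta$ is below a small absolute constant. From (15), $\lambda\ge\delta^{-3}$, and hence $\lambda\delta^2\ge\lambda^{1/3}$. For small $\delta$ this gives $\lambda\delta^2\ge96$, $\ \xi\le1/\lambda\le\delta^3$ and $\mathbb EQ\le2U^2$.

It remains to show that $\varrho$ is small. Expanding the square,
$$
\|z_t\|^2\le\theta^2Q+2M_t,\qquad M_t=\sum_{m\le t}\zeta_m\theta\sigma_mz_{m-1}^\top v_m .
$$
Markov's inequality gives $\Pr[Z>\delta\lambda U^2]\le\xi/\delta^2\le\delta$. Outside this event, $\theta^2Q\le\theta^2(1+\delta)U^2\le(1-\delta)U^2$.

To control $M_t$, note that by (13),
$$
\mathbb E\,z_t^\top H_t^{-1}z_t\le\mathbb E\Big[z_{t-1}^\top H_{t-1}^{-1}z_{t-1}-(z_{t-1}^\top v_t)^2+\frac{\sigma_t^2\|v_t\|^2}{\lambda}\Big].
$$
Summing gives $\mathbb E\sum_t(z_{t-1}^\top v_t)^2\le\mathbb EQ/\lambda$, so $\mathbb EM_T^2\le2\sigma_1^2U^2/\lambda$. By Doob's inequality,
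$$
\Pr\Big[\max_tM_t>\frac{\delta U^2}2\Big]\le\frac{8\sigma_1^2}{\delta^2\lambda U^2}\le\frac{8\sigma_1^2}{\delta^3\Psi}\le8\delta .
$$
Thus $\varrho\le9\delta$, and (16) gives $V\ge(1-24\delta)\Psi$. ∎

When the adversary also chooses the inputs, the value becomes explicit. Let
$$
h(z)=\inf_{a>0}\{a+\ln(1+z^2/a)\}.
$$
Differentiation gives $h(2\sinh\varphi)=2\varphi+1-e^{-2\varphi}$, so $h(z)$ has order $\ln(1+z)$.

**Corollary 9.** *Let the adversary choose the inputs in the unit ball of $\mathbb R^d$, the labels, and a comparator with $\|u\|\le U$, under one of the following constraints.*

*(i) The sorted losses satisfy $\ell_{(i)}(u)\le\sigma_i^2$ for all $i$. In this case put $S=\sigma_1^2$ and*
$$
\Phi=\min_{\lambda\ge1}\Big\{\lambda U^2+\sum_i\frac{\sigma_i^2}{\lambda+i/d}\Big\}.
$$

*(ii) The worst loss is at most $S$ and the cumulative loss is at most $L$, where $L/S\in\{1,\dots,T\}$. In this case put*
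$$
\Phi=U^2+Sd\;h\Big(\frac{U\sqrt L}{Sd}\Big).
$$

*In both cases the min-max regret is within an absolute constant factor of $\Phi$. It equals $(1+o(1))\Phi$ as $\Phi/(U^2+S)\to\infty$.*

**Proof.** By (7) and Lemma 3(b,c), the value is at most $\Phi+\frac52U^2$.

For the lower bound, let the inputs cycle through the standard basis. Then
$$
g_t\ge\frac1{\lambda+\lceil t/d\rceil}\ge\frac1{\lambda+1+(t-1)/d}.
$$
In case (i), Lemma 3(a) gives $\Psi\ge\Phi-U^2$. In case (ii), take $\sigma_t^2=S$ for $t\le L/S$ and $\sigma_t=0$ afterwards. Comparison with an integral gives $F_\lambda\ge Sd\ln\big(1+\frac L{(\lambda+1)Sd}\big)$, so $\Psi\ge\Phi-2U^2$. Now apply Theorem 6. ∎

Finally we consider the cost of not knowing the parameters. Part (a) below shows that $2+\varepsilon$ in (10) cannot be replaced by a number below $2$, whatever constants multiply the other terms. Part (b) shows that a dimension-free overhead requires a coefficient of at least $2$ on $\|u\|^2$, although (1) allows any $b>1$.

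**Theorem 10.** *Consider any deterministic algorithm that is not given $T$.*

*(a) There is an infinite sequence with $d=1$, $x_t=1$ and $y_t=\pm1$ on which the averages $u_T=\frac1T\sum_{t\le T}y_t$ satisfy*
$$
\limsup_{T\to\infty}\frac{R_T(u_T)}{\ln\ln T}\ge2,
$$
*while $u_T\to0$, $\ S\to1$, $\ L/T\to1$ and $\Psi(|u_T|,\ell(u_T))=O(\ln\ln\ln T)$.*

*(b) Suppose $R_T(u)\le c\|u\|^2$ whenever $u$ has zero loss, where $1\le c<2$. Then on some sequence the comparator $0$ has $S=1$, $L=d$ and $\Psi=0$, yet $R_T(0)\ge(1-\sqrt{c-1})^2d$.*

The proof is in Appendix D.

## 6. Related work

Bounds in terms of the comparator's loss go back to Cesa-Bianchi, Long and Warmuth [5], who analyzed gradient descent and proved it optimal when the dimension is unrestricted. Logarithmic bounds in terms of the label range are due to Vovk [21], Azoury and Warmuth [2] and Forster [8]. Orabona et al. [18] made the logarithm depend on $L$, and showed that their bounds are tight for specific losses. Moroshko and Crammer [17] replaced the label range by $S$. Theirs is the closest work, and Theorems 2 and 4 rest on their identity (4). Corollary 9(ii) describes the whole transition between the regimes of [5] and [17].

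Much later work concerns bounded labels. Bartlett et al. [4] studied the min-max strategy for known inputs, with a separate bound on each label. Gaillard et al. [9] and Chen et al. [6] studied regret that is uniform over all comparators. Theorem 6 constrains the residuals instead, which ties the admissible labels to the comparator.

Mayo et al. [16] adapt to the comparator's norm and to the label range by aggregation with clipping, building on [7, 10]. AWEMM follows their scheme with different experts, and its leading term depends on the residuals rather than on $Y$. Their algorithms also adapt to the scale of the inputs, which we do not attempt. Jacobsen and Cutkosky [12] and Pai and Zheng [19] obtain logarithmic terms that scale with the largest error of a hint available to the algorithm. Our bounds use the errors of a comparator chosen in hindsight.

Labels that are random signs around a predictable center are a standard source of lower bounds; see Rakhlin and Sridharan [20]. The idea of slowing a walk near its constraints comes from the discrepancy algorithm of Lovett and Meka [15] and the Dikin walk of Kannan and Narayanan [13]. Here the slowing is charged to the log-determinant, which is what preserves the leading constant. Theorem 10(a) uses the classical combination of a non-negative supermartingale with the law of the iterated logarithm.

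## 7. Summary and Conclusions

We replaced the worst-loss bound (1) by a function $\Psi$ of the comparator's whole loss profile. We showed that $\Psi$ is the min-max regret to first order, for every input sequence and every sorted profile, once it dominates $U^2+S$. One algorithm attains it without tuning, and the coefficient of its iterated-logarithm overhead is optimal.

Two questions remain open. When $\Psi=O(U^2+S)$, we determine the value only up to a constant factor and an additive $O(U^2)$. We also do not determine it when the bounds $\sigma_t$ are known and arrive in a prescribed non-monotone order.

## Appendix A. Proof of Lemma 1

We use Vovk's mixability result for the squared loss [21]. For predictions in $[-B,B]$ and $\eta=1/(2B^2)$, the rule (5) with $B$ in place of $Y_{t-1}$ gives $(y-\hat y_t)^2\le m_t(y)$ for all $y\in[-B,B]$. Since $0\le m_t(\pm B)\le4B^2$, it also gives $|\hat y_t|\le B$.

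Let $\Omega_t(\eta)=-\eta^{-1}\ln\sum_i\pi_ie^{-\eta C_{i,t}}$. By Jensen's inequality it is non-increasing in $\eta$. In the initial rounds with $Y_{t-1}=0$, all clipped losses vanish. In later rounds,
$$
(\bar y_t-\hat y_t)^2\le m_t(\bar y_t)=\Omega_t(\eta_t)-\Omega_{t-1}(\eta_t).
$$
Since $\eta_t$ is non-increasing, summation gives
$$
\sum_t(\bar y_t-\hat y_t)^2\le C_{i,T}+2Y^2\ln(1/\pi_i).
$$
Clipping is $1$-Lipschitz, so $C_{i,T}\le L_T(\text{expert }i)$.

Finally, if $y_t\ne\bar y_t$ then $|y_t|=Y_t>Y_{t-1}$, and
$$
(y_t-\hat y_t)^2-(\bar y_t-\hat y_t)^2\le(Y_t-Y_{t-1})(Y_t+3Y_{t-1})\le2(Y_t^2-Y_{t-1}^2).
$$
These differences sum to at most $2Y^2$. ∎

## Appendix B. Proof of Theorem 5

Let $\Delta_t=x_t^\top(w_{t-1}-u)$, so that $\ell_t(u)=(e_t+\Delta_t)^2$. Projection does not increase the $B_t$-distance to $u$, and $\|w_{t-1}-u\|\le2U$. Using (6),
$$
\begin{aligned}
\|w_t-u\|_{B_t}^2&\le\|w_{t-1}-u\|_{B_t}^2+4e_t\Delta_t+4e_t^2x_t^\top B_t^{-1}x_t\\
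&\le\|w_{t-1}-u\|_{B_{t-1}}^2+\Delta_t^2+4e_t\Delta_t+8U^2(b_t-b_{t-1}).
\end{aligned}
$$
Now $\Delta_t^2+4e_t\Delta_t=-2(e_t^2-\ell_t(u))-\Delta_t^2$. Summing over $t$ gives
$$
2R_T(u)+\sum_t\Delta_t^2\le8U^2b_T .
$$

Fix $\lambda>0$, and put $\mu=\lambda+16$ and $r_t=x_t^\top(\mu I+G_t)^{-1}x_t$. Then $r_t\le\min\{1/16,\,g_t\}$, where $g_t$ is computed with $\lambda$. In every round with $b_t>\mu$, (6) gives $U^2(b_t-b_{t-1})\le e_t^2r_t$. Since $b_t$ is non-decreasing and $e_t^2\le2\ell_t(u)+2\Delta_t^2$,
$$
8U^2b_T\le8\mu U^2+8\sum_te_t^2r_t\le8\mu U^2+16\sum_t\ell_t(u)g_t+\sum_t\Delta_t^2 .
$$
By Lemma 3(a), $R_T(u)\le4\lambda U^2+64U^2+8F_\lambda(\ell(u))$. Take the infimum over $\lambda$. ∎

## Appendix C. Proof of Lemma 8

For a positive definite matrix $B$, let
$$
\alpha(B)=\ln\det(B/\lambda),\qquad\beta(B)=\operatorname{tr}(I-\lambda B^{-1}).
$$
Both functions are concave and increasing, and both vanish at $\lambda I$. Their derivatives in the direction $xx^\top$ are $x^\top B^{-1}x$ and $\lambda x^\top B^{-2}x$. If $B\succeq K_s$, then
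$$
\lambda x_s^\top B^{-2}x_s\le x_s^\top B^{-1}x_s\le g_s.\tag{17}
$$

Put $\psi_n=\sigma_n^2-\sigma_{n+1}^2\ge0$, with $\sigma_{T+1}=0$. By (2), $F=\sum_n\psi_n\alpha(K_n)$. Differentiating in $\lambda$ gives $N=\sum_n\psi_n\beta(K_n)$.

We have $H_n=K_n+\sum_{s\le n}\kappa_{s,n}x_sx_s^\top$. Taking traces in (13), and then using concavity at $K_n$ with (17),
$$
\lambda\sum_{t\le n}\|v_t\|^2\le\beta(H_n)\le\beta(K_n)+\sum_{s\le n}\kappa_{s,T}\,g_s .
$$
Multiplying by $\psi_n$ and summing over $n$ gives the first inequality of (14).

For the second, let $\chi=\alpha+\beta$. The determinant lemma and (13) give
$$
\alpha(H_t)-\alpha(P_t)=\ln(1+p_t)\le p_t=(1+p_t)x_t^\top v_t,\qquad\beta(H_t)-\beta(P_t)=(1+p_t)\lambda\|v_t\|^2 .
$$
Hence $\chi(H_t)-\chi(P_t)\le(1+1/\lambda)\gamma_t$. Concavity at $H_{t-1}$ and (17) give
$$
\chi(P_t)-\chi(H_{t-1})\le2\sum_{s<t}(\kappa_{s,t}-\kappa_{s,t-1})\,g_s .
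$$
Adding these two inequalities over $t\le n$,
$$
\chi(K_n)\le\chi(H_n)\le\Big(1+\frac1\lambda\Big)\sum_{t\le n}\gamma_t+2\sum_{s\le n}\kappa_{s,T}\,g_s .
$$
Multiplying by $\psi_n$ and summing over $n$ completes the proof. ∎

## Appendix D. Proof of Theorem 10

(a) Let the labels be independent uniform signs. Then
$$
\exp\Big(\frac{T-L_T(\mathrm{alg})}2\Big)=\prod_{t\le T}e^{y_t\hat y_t-\hat y_t^2/2}
$$
is a non-negative supermartingale, so it is almost surely bounded. The loss of $u_T$ is $L=T-Tu_T^2$. Hence almost surely $R_T(u_T)\ge Tu_T^2-O(1)$.

By the law of the iterated logarithm, $\limsup_TTu_T^2/\ln\ln T=2$ almost surely. Fix a sequence with both properties. The limits of $u_T$, $S$ and $L/T$ follow at once. Lemma 3(c) with $\lambda=T/\ln\ln T$ gives $\Psi=O(\ln\ln\ln T)$.

(b) Present the $d$ standard basis vectors, and choose $y_t=\pm1$ with $y_t\hat y_t\le0$. The algorithm loses at least $d$ in these rounds. Let $u=(y_1,\dots,y_d)$ and present $x_{d+1}=u/\sqrt d$.

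If the next label were $\sqrt d$, then $u$ would have zero loss. The assumption therefore forces $(\sqrt d-\hat y_{d+1})^2\le(c-1)d$. Choose the label $0$ instead. The comparator $0$ then has $S=1$, $L=d$ and $\Psi=0$, and
$$
R_{d+1}(0)\ge\hat y_{d+1}^2\ge(1-\sqrt{c-1})^2d .\qquad∎
$$
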